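# Two transitions in overparameterized binary networks: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Baldassi, Lauditi, Malatesta, Pacelli, Perugini and Zecchina predicted that a binary classifier built on random features crosses two thresholds as it grows. Solutions appear at the first, and wide regions of solutions appear only at the second. Typical solutions remain isolated at every level of overparameterization. We prove this scenario for their model, without replicas and without computing a free entropy. The main step is a double count, which shows that only an exponentially small fraction of the solutions have another solution at a small extensive distance. A wide region can therefore exist only when solutions are exponentially numerous, and in that case a smaller network already fits the data.

---

A network with enough weights can fit its training set, but the configurations that do so are not all alike. Some are surrounded by errors, while others lie in large regions dense with solutions. Baldassi et al. [1] followed these two populations in a non-convex random features model as the number of weights increases. Their main result is that the dense regions are atypical and appear at a *Local Entropy* (LE) transition, separated by a gap from the interpolation threshold.

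The derivation in [1] is a non-rigorous replica computation. It has eight order parameters for the entropy and fifteen more for the local entropy, and the gap is read off from numerical solutions of the saddle point equations. Here we state the phase diagram as a theorem and prove it. The proof is short because it compares the two thresholds without locating either.

Sec. I reviews earlier work and defines the model. Sec. II states the theorem and deduces it from the double count and three estimates, which are proved in the appendices. Sec. III lists the predictions of [1] that we do not prove.

## I. Binary classifiers on random features

*Related work.* Isolation of typical binary perceptron solutions was predicted in [2,3], and rare dense regions in [4]. The idea of looking for these regions around high-margin solutions comes from [5].

Isolation was proved for the symmetric perceptron in [6,7]. The closest work to ours, and the simplest proof we know, is that of Gong and Li [8], who treat general perceptrons with i.i.d. entries. They make the number of patterns Poisson, apply the FKG inequality, and then remove the Poissonization. Our Lemma 1 replaces these three steps by a double count. It uses the same monotonicity as their argument: extra patterns can only remove solutions.

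For i.i.d. entries, a cluster of large diameter was constructed at low density in [9]. Linear programming followed by discrepancy rounding was used to find solutions in [10]. In the symmetric perceptron, where the capacity is explicit, a first moment computation gives forbidden distances below capacity [11]. We know of no earlier proof of the gap for the model of [1].

Bounding the effect of one pattern on an exponentially large set is an idea of Talagrand [12], developed by Xu [13] and by Nakajima and Sun [14]. We follow [14] in combining such a bound with martingales and the replacement of constraints. The bound needs a different proof here, because the features of a pattern are dependent. Rigorous forms of Gaussian equivalence, including proofs by Stein's method, are given in [15]. We prove the form we need in Appendix B.

*The model.* Fix $\alpha_T>0$ and let $P\to\infty$ with $D=\lceil P/\alpha_T\rceil$. The patterns $\xi^1,\dots,\xi^P$ and the features $F_1,F_2,\dots$ are independent standard Gaussian vectors in $\mathbb R^D$. Put $a_i=F_i/|F_i|$, where $|\cdot|$ is the Euclidean norm. The teacher is a unit vector $t\in\{\pm D^{-1/2}\}^D$, and the labels are $y^\mu=\operatorname{sign}(t\cdot\xi^\mu)$.

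The network of size $N$ uses the first $N$ features. The stabilities of $w\in\{\pm1\}^N$ are
$$
\Delta^\mu(w)=\frac1{\sqrt N}\sum_{i\le N}w_iX_i^\mu,\qquad X_i^\mu=y^\mu\operatorname{sign}(a_i\cdot\xi^\mu).
$$
Pattern $\mu$ defines the constraint $H^\mu=\{w:\Delta^\mu(w)>0\}$, and $S_N=\bigcap_\mu H^\mu$ is the set of solutions. A solution has margin $\kappa$ if all its stabilities are at least $\kappa$.

When $\alpha$ is specified, we take $N=\lceil P/\alpha\rceil$. We write $h$ for the binary entropy in nats, and "w.h.p." for "with probability tending to one".

## II. Geometry of the solutions as the network grows

Let $\mathcal N(w,k)$ be the number of solutions at Hamming distance $k$ from $w$. The local entropy at normalized distance $d=k/N$ is $N^{-1}\ln\mathcal N(w,k)$.

Fix any $d_0\in(0,1/2)$, and call a solution *wide* if $\mathcal N(w,k)\ge1$ for all $k\le d_0N$. Define
$$
N_c=\min\{N:S_N\neq\emptyset\},\qquad N_{\rm LE}=\min\{N:S_N\text{ contains a wide solution}\},
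$$
and set $\alpha_c=P/N_c$ and $\alpha_{\rm LE}=P/N_{\rm LE}$.

*Phase diagram.*

**Theorem.** *Fix $\alpha_T>0$ and $d_0\in(0,1/2)$.*

**(1) Two transitions.** *There are $c,C,\eta>0$ such that w.h.p. $cP\le N_c\le N_{\rm LE}\le CP$ and*
$$
|S_N|\ge e^{cN}\qquad\text{for all }(1-\eta)N_{\rm LE}\le N\le N_{\rm LE}.
$$
*In particular, $\alpha_c-\alpha_{\rm LE}$ is w.h.p. bounded below by a positive constant.*

**(2) Typical solutions are isolated.** *For every $\alpha>0$ there is $b>0$ such that, for each $\gamma>0$, w.h.p. either $S_N=\emptyset$ or*
$$
\frac1{|S_N|}\sum_{w\in S_N}\mathcal N(w,k)\le e^{N[h(d)-b\sqrt d]}\qquad\text{for all }d=k/N\in[\gamma,1/2]. \tag{1}
$$

**(3) High-margin solutions lie in dense regions.** *For every $\varepsilon>0$ there is $K_\varepsilon$ such that, for each $\alpha>0$, w.h.p. every solution $w$ with margin $K_\varepsilon\sqrt\alpha$ satisfies*
$$
\mathcal N(w,k)\ge e^{-\varepsilon k}\binom Nk\qquad\text{for all }k\le d_0N. \tag{2}
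$$
*Moreover, there is $c>0$ such that, for each $\alpha\le c$, solutions with margin $c/\sqrt\alpha$ exist w.h.p.*

The exponent in (1) is negative for all small $d>0$. This is isolation in the sense of [1]: by Jensen's inequality, the Franz–Parisi entropy is negative near the origin. The same bound shows that wide solutions are an exponentially small fraction of $S_N$.

For small $\alpha$, part (3) applies to every maximum-margin solution. The local entropy of such a solution is then within $\varepsilon d+o(1)$ of the increasing geometric upper bound $h(d)$.

In [1], the LE transition is detected through the monotonicity of this profile. Our proof of the gap uses only the existence of two solutions at one fixed small normalized distance. It therefore also applies to the monotonicity criterion.

In the proofs, $N/P$ ranges over a fixed compact subinterval of $(0,\infty)$, and $P$ is large. Unless stated otherwise, the positive constants $c,C$ may depend on this interval and on $\alpha_T$, and may change from line to line. Appendix A shows that the features and the patterns are w.h.p. *regular*, in a sense defined there. Conditionally on the features, the constraints $H^\mu$ are i.i.d.

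*Typical solutions.* The first lemma does not depend on the model.

**Lemma 1.** *Let $H^1,H^2,\dots$ be i.i.d. random subsets of a finite set $\Omega$, and let $S=H^1\cap\dots\cap H^P$. Suppose $\tau:\Omega\to\Omega$ satisfies $\mathbb P(w\in H^1,\ \tau w\notin H^1)\ge p$ for every $w$. Then, with $0/0=0$,*
$$
f:=\mathbb E\,\frac{|\{w\in S:\tau w\in S\}|}{|S|}\le e^{1-pP/e}.
$$

*Proof.* Draw $\ell$ extra sets. Let $S^+$ be the intersection of all $P+\ell$ sets. For a set $I$ of $P$ indices, let $S^I=\bigcap_{\mu\in I}H^\mu$. Let $E(w,I)$ be the event that
$$
w\in S^+\qquad\text{and}\qquad\{\mu:\tau w\in H^\mu\}=I.
$$
For each $w$, at most one of these events occurs. Since $S^+\subset S^I$,
$$
\sum_{w,I}\frac{\mathbf 1_{E(w,I)}}{|S^I|}\le\sum_{w\in S^+}\frac1{|S^+|}\le1 .
$$
The event $E(w,I)$ says that $w,\tau w\in S^I$, and that each of the other $\ell$ sets contains $w$ but not $\tau w$. Taking expectations and using independence gives
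$$
\binom{P+\ell}{\ell}p^\ell f\le1 .
$$
Choose $\ell=\lfloor pP/e\rfloor$. If $\ell=0$, the lemma is trivial. Otherwise the factor multiplying $f$ is at least $(pP/\ell)^\ell\ge e^\ell$. ∎

For the ordinary zero-margin Gaussian perceptron, flipping $k$ given weights has $p=\pi^{-1}\arcsin\sqrt{k/N}$. Summing Lemma 1 over all flips of $1\le k\le\delta N$ weights gives $e^{-c\sqrt N}$ when $\delta$ is small. This is already a complete proof of the strong freezing theorem of [8] in that case.

For random features we need an estimate of $p$. Let $H\subset\{\pm1\}^N$ be the constraint of one random pattern. For $N'\le N$, let $H'\subset\{\pm1\}^N$ be the constraint of the same pattern when only the first $N'$ terms of the stability are kept.

**Lemma 2** (Appendix B). *There are $c,C>0$ such that the following holds for all fixed $\gamma,\eta\in(0,1/2)$, all large $P$ and all regular features.*

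*(a) If $w,v$ are at distance $k\in[\gamma N,N/2]$, then $\mathbb P(w\in H,\ v\notin H)\ge c\sqrt{k/N}$.*

*(b) If $(1-\eta)N\le N'\le N$, then $\mathbb P(w\in H\triangle H')\le C\sqrt\eta$ for every $w$.*

*Proof of part (2).* Condition on regular features. Apply Lemma 1 to each of the $\binom Nk\le e^{Nh(d)}$ maps that flip $k$ given coordinates. By Lemma 2(a), the left side of (1) has expectation at most
$$
e^{1+N[h(d)-2b\sqrt d]},
$$
for some $b>0$ independent of $\gamma$. By Markov's inequality, (1) fails for a given $k$ with probability at most $e^{1-b\sqrt\gamma N}$. A union bound proves (1) for all $k$, and simultaneously for all $N$ in the range. ∎

*The landscape around a high-margin solution.* In this part we condition on regular patterns, so that the columns $X_i\in\{\pm1\}^P$ are i.i.d. The constants do not depend on $N/P$.

We use Spencer's theorem in its rounding form [16]. There is a universal $K_0$ such that, for all $A\in[-1,1]^{p\times m}$ and $x\in[0,1]^m$,
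$$
|A(x-\hat x)|_\infty\le K_0\sqrt p\qquad\text{for some }\hat x\in\{0,1\}^m. \tag{3}
$$

**Lemma 3** (Appendix C). *There are $c,K>0$, depending only on $\alpha_T$, with the following property. Call a set $U$ of $m$ features good if, for every $z\in\mathbb R^P$ with $|z|\le cm$, some $x\in[-1,1]^U$ satisfies*
$$
\Big|\sum_{i\in U}x_iX_i-z\Big|_\infty\le K\sqrt P.
$$
*Each fixed $U$ is good with probability at least $1-e^{-2c^2m}$.*

*Proof of part (3).* By Markov's inequality and a union bound, w.h.p. at least $3/4$ of the $m$-subsets of $\{1,\dots,N\}$ are good, for every $\sqrt P\le m\le N$. We work on this event.

First take $m=N$, and let every entry of $z$ equal $cN/\sqrt P$. Rounding the resulting $x$ by (3) gives a binary $w$ with
$$
\sum_iw_iX_i^\mu\ge cN/\sqrt P-(K+2K_0)\sqrt P\qquad\text{for all }\mu.
$$
For small $\alpha$, this solution has margin $c/(2\sqrt\alpha)$.

Now let $w$ be any solution with margin $K_\varepsilon\sqrt\alpha$. Put $Y_i=w_iX_i$ and $\Lambda=\sum_iY_i$, so that $\Lambda\ge K_\varepsilon\sqrt P$ entrywise. Flipping a set $T$ gives a solution exactly when $2\sum_{i\in T}Y_i<\Lambda$ entrywise. If $k\le\sqrt P$ and $K_\varepsilon>2$, every $k$-set works.

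For $\sqrt P<k\le d_0N$, put $m=\lceil k/(1-2\theta)\rceil$. Choose $\theta=\theta(\varepsilon,d_0)>0$ so small that, for large $P$,
$$
\frac mN\le\frac{1-\theta}2,\qquad 2\binom mk\le e^{\varepsilon k}.
$$
We show that at least half of the $m$-sets contain a $k$-set whose flip gives a solution.

For a uniformly random $m$-set $U$, let $z=\sum_{i\in U}Y_i-(m/N)\Lambda$. Hoeffding's inequality for sampling without replacement gives $\mathbb E|z|_4^4\le CPm^2$. Hence at least half of the sets $U$ are good and satisfy $|z|_4^4\le4CPm^2$. Fix one of them.

Let $z'$ retain the entries of $z$ that exceed $B\sqrt P$ in modulus, with the others set to zero. For a large constant $B$,
$$
|z'|^2\le\frac{|z|_4^4}{B^2P}\le(\theta cm)^2.
$$
Goodness is unaffected by the signs $w_i$. So there is $x'\in[-1,1]^U$ such that $\sum x_i'Y_i$ is within $K\sqrt P$ of $-(1-\theta)z'/\theta$ in every entry. Set $x_i=1-\theta+\theta x_i'\in[1-2\theta,1]$. Then
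$$
\sum_{i\in U}x_i\ge k,\qquad \sum_{i\in U}x_iY_i\le\frac mN\Lambda+(B+K)\sqrt P .
$$
The last upper bound is positive, so it still holds after we scale $x$ down to have sum $k$.

Round $x$ by (3), adding a row of ones to the matrix. Then add or delete at most $K_0\sqrt{P+1}$ elements to obtain $T\subset U$ with $|T|=k$. This set satisfies
$$
2\sum_{i\in T}Y_i\le(1-\theta)\Lambda+2(B+K+3K_0)\sqrt P<\Lambda,
$$
provided $K_\varepsilon$ is large enough.

Each $k$-set lies in $\binom{N-k}{m-k}$ sets of size $m$. Therefore
$$
\mathcal N(w,k)\ge\frac{\binom Nm}{2\binom{N-k}{m-k}}=\frac{\binom Nk}{2\binom mk}\ge e^{-\varepsilon k}\binom Nk.\qquad∎
$$

The high-margin solution above comes from a linear program followed by rounding. With the algorithm of [17], it can be found in randomized polynomial time, although it is exponentially rare.

*The gap between the transitions.* We next show that a network with exponentially many solutions can be pruned. Fix $\varepsilon>0$, on which the constants may now depend. For $S\subset\{\pm1\}^N$, define
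$$
\Phi(S)=\max\{\ln|S|,\ \varepsilon N\}.
$$

**Lemma 4** (Appendix D). *There are $\eta_0,c,C>0$ such that, for regular features, $(1-\eta_0)N\le N'\le N$, every $S$ and every $s\ge0$,*
$$
\mathbb P\big(\Phi(S)-\Phi(S\cap H')>s\big)\le Ce^{-cs}.
$$
*This includes the case $N'=N$, where $H'=H$.*

**Lemma 5.** *There is $\eta>0$ such that w.h.p., for all $N$ in the range and all $(1-\eta)N\le N'\le N$,*
$$
|S_N|\ge e^{3\varepsilon N}\quad\Longrightarrow\quad|S_{N'}|\ge e^{\varepsilon N}.
$$

*Proof.* Condition on regular features, and fix a nonempty $S$. If neither $H$ nor $H'$ lowers $\Phi(S)$ by more than $s$, the inequality $|\ln x-\ln y|\le|x-y|/\min(x,y)$ gives
$$
|\Phi(S\cap H)-\Phi(S\cap H')|\le e^s\,\frac{|S\cap(H\triangle H')|}{|S|}.
$$
Lemma 2(b) bounds the mean of the right side, and Lemma 4 controls the complementary event. Thus
$$
\mathbb E|\Phi(S\cap H)-\Phi(S\cap H')|\le Ce^s\sqrt\eta+Ce^{-cs}.
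$$
This also holds for $S=\emptyset$. Choose $s$ large, and then $\eta<\min(\eta_0,\varepsilon)$ small, so that the bound is at most $\varepsilon N/(3P)$.

Let $S'=S_{N'}\times\{\pm1\}^{N-N'}$, the intersection of the $P$ pruned constraints. Replace the constraints by their pruned versions one at a time, taking $S$ to be the intersection of the other $P-1$. This gives
$$
|\mathbb E\Phi(S_N)-\mathbb E\Phi(S')|\le\varepsilon N/3.
$$

Both quantities concentrate. Reveal the patterns in order, and let $J_\mu$ be the increase of $\Phi$ when constraint $\mu$ is deleted. The $\mu$-th martingale increment is a difference of two conditional expectations of $J_\mu$, so Lemma 4 bounds its $L^6$ norm by a constant. Burkholder's inequality gives $\mathbb E|\Phi-\mathbb E\Phi|^6\le CP^3$. A deviation of $\varepsilon N/3$ therefore has probability $O(P^{-3})$.

There are $O(P^2)$ pairs $(N,N')$, so w.h.p. $\Phi(S')\ge\Phi(S_N)-\varepsilon N$ for all of them. If $|S_N|\ge e^{3\varepsilon N}$, it follows that $|S_{N'}|\ge2^{-\eta N}e^{2\varepsilon N}\ge e^{\varepsilon N}$. ∎

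*Proof of part (1).* Part (3), applied at one small $\alpha$, gives $N_{\rm LE}\le CP$ w.h.p.

For the lower bound on $N_c$, rotation invariance lets us replace the teacher by an independent standard Gaussian vector. Condition on the features and on regular patterns. A given $w$ is a solution only if all $P$ labels take prescribed values. By inequality (A3) of Appendix A, this has probability at most $2^{-P/L}$, where $L=L(\alpha_T)$. Summing over all $w$ and all $N\le P/(2L)$ shows that $N_c>P/(2L)$ w.h.p.

Both thresholds therefore lie in a range $[cP,CP]$. Take $b$ from the proof of part (2) for this range. Choose $0<\gamma\le d_0/2$ and $\varepsilon>0$ such that $h(d)-b\sqrt d\le-3\varepsilon$ on $[\gamma,2\gamma]$.

At $N=N_{\rm LE}$ and $k=\lceil\gamma N\rceil$, a wide solution contributes at least $1/|S_N|$ to the left side of (1). Hence $|S_N|\ge e^{3\varepsilon N}$, and Lemma 5 completes the proof. ∎

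## III. Concluding remarks

The separation of the two transitions is a consequence of the isolation of typical solutions. Wide solutions are exponentially rare, so their presence forces a positive entropy. A positive entropy survives the removal of a small fraction of the weights.

We have proved the geometric scenario of [1], but not its quantitative predictions:

- The thresholds are defined sample by sample. We do not show that they converge to the replica values.
- We do not derive the generalization curves, or the observed failure of algorithms above $\alpha_{\rm LE}$.
- As in [1], isolation refers to distances of order $N$.
- Eq. (2) shows that the profile increases from $d$ to $d'\le d_0$ whenever $(d'-d)/d'>\varepsilon/h'(d_0)$. This resolution becomes arbitrarily fine as $\alpha\to0$, but we do not prove exact monotonicity.

## Appendix A: Preliminary facts

Call unit vectors $a_1,\dots,a_n\in\mathbb R^D$, with Gram matrix $G$, *regular* if
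$$
\|G\|\le L,\qquad \max_{i\ne j}|G_{ij}|\le D^{-2/5},\qquad \Big|\sum_iz_ia_i\Big|\ge c|z|\quad\text{for all }z\in\{0,\pm1\}^n. \tag{A1}
$$
Regularity passes to subfamilies and is unaffected by sign changes.

If $n=O(D)$, normalized independent Gaussian vectors are regular w.h.p., with $L,c$ depending only on an upper bound for $n/D$. The first two properties are the standard bounds on Gaussian operator norms and inner products. For the third, Chernoff's bound gives, for $z\ne0$ and $0<s<1$,
$$
\mathbb P\Big(\Big|\sum_iz_iF_i\Big|\le s\sqrt D\,|z|\Big)=\mathbb P(\chi_D^2\le s^2D)\le(s\sqrt e)^D.
$$
For small $s$ this beats the $3^n$ choices of $z$. Normalizing the columns of $F/\sqrt D$ changes that matrix by $o(1)$ in operator norm w.h.p., so the third property follows.

We apply (A1) to the features of the largest network in the range, and separately to the normalized patterns.

For a regular family and a standard Gaussian $\xi$, put $g_i=a_i\cdot\xi$. We have $\mathbb E[\operatorname{sign}g_i\operatorname{sign}g_j]=\frac2\pi\arcsin G_{ij}$. Since $\arcsin x=x+O(|x|^3)$ and $nD^{-6/5}\to0$,
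$$
\operatorname{Cov}(\operatorname{sign}g)=\mu_1^2G+\mu_\star^2I+o(1),\qquad \mu_1^2=\tfrac2\pi,\quad\mu_\star^2=1-\tfrac2\pi, \tag{A2}
$$
in operator norm.

We use the Gaussian Brascamp–Lieb inequality in the form of [18, Theorem 1(i)]. If $g$ is a centered Gaussian vector with unit variances and covariance at most $LI$, then for measurable $f_i\ge0$,
$$
\mathbb E\prod_if_i(g_i)\le\prod_i\big(\mathbb Ef_i(g_i)^L\big)^{1/L}. \tag{A3}
$$
Let $|f_i|\le1$, and put $W=\sum_i\lambda_i\big(f_i(g_i)-\mathbb Ef_i(g_i)\big)$. Apply (A3) to the factors of $e^{sW}$. Expansion at $s=0$ and Hoeffding's lemma give, respectively,
$$
\mathbb EW^2\le L\sum_i\lambda_i^2\operatorname{Var}f_i(g_i),\qquad \mathbb P(|W|\ge x)\le2e^{-x^2/(2L|\lambda|^2)}. \tag{A4}
$$

The symmetrization, contraction, bounded differences, Sudakov and Gaussian concentration inequalities are used in their textbook forms [19].

## Appendix B: Gaussian equivalence and proof of Lemma 2

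Fix $w$ and a set $T$ of $dN$ coordinates, with $d\le1/2$. Define
$$
u=t\cdot\xi,\qquad R=\frac1{\sqrt N}\sum_{i\notin T}w_i\operatorname{sign}g_i,\qquad V=\frac1{\sqrt N}\sum_{i\in T}w_i\operatorname{sign}g_i .
$$
Consider any sequence of regular features and choices of $N,w,T$, with $P\to\infty$. We first show that $(u,R,V)$ is asymptotically Gaussian.

A fixed linear combination of these variables has the form $W=\theta u+N^{-1/2}\sum c_i\operatorname{sign}g_i$, with bounded $c_i$. Replace $\operatorname{sign}x$ by $\tanh\beta x$ to obtain $W_\beta$. By (A4), $\|W-W_\beta\|_{L^2}\to0$ as $\beta\to\infty$, uniformly in $P$. Since $\|G\|\le L$, the derivatives in $\xi$ satisfy
$$
|\nabla W_\beta|\le C_\beta,\qquad\|\nabla^2W_\beta\|\le C_\beta/\sqrt N.
$$
Chatterjee's inequality [20, Theorem 2.2] bounds the total variation distance between $W_\beta$ and a normal variable with the same mean and variance by
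$$
\frac{2\sqrt5\,\sup|\nabla W_\beta|\,\sup\|\nabla^2W_\beta\|}{\operatorname{Var}W_\beta}.
$$
This tends to zero when the variance stays bounded below, and a vanishing variance gives a degenerate Gaussian limit. Letting $\beta\to\infty$ and using the Cramér–Wold device proves asymptotic normality.

The covariance is determined by (A2) and by $\mathbb E[u\operatorname{sign}g_i]=\mu_1\,t\cdot a_i$. Along a subsequence, $d$ therefore converges and $(u,R,V)$ converges in law to
$$
\big(u,\ R_0+\mu_\star\sqrt{1-d}\,z_1,\ V_0+\mu_\star\sqrt d\,z_2\big).
$$
Here $(u,R_0,V_0)$ is centered Gaussian, with $\mathbb ER_0^2\le L$ and $\mathbb EV_0^2\le Ld$. The variables $z_1,z_2$ are standard normal, independent of it and of each other.

(a) Let $T$ be the set where $w$ and $v$ differ. The open event
$$
\{uV>0,\quad |R|<\sqrt d<|V|\}
$$
implies $w\in H$ and $v\notin H$. In the limit, with probability at least $1/2$, we have $|R_0|\le2\sqrt L$ and $|V_0|\le2\sqrt{Ld}$. Given such values of $(u,R_0,V_0)$, the conditions on $V$ hold with probability at least $c$. Independently, the condition on $R$ holds with probability at least $c\sqrt d$. The limiting probability is thus at least a constant times $\sqrt d$.

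(b) Let $T=\{N'+1,\dots,N\}$. Then $w\in H\triangle H'$ implies the closed event $|R|\le|V|$. In the limit, $R$ has a bounded density given $V$. This event therefore has probability at most $C\,\mathbb E|V|\le C\sqrt\eta$.

The sequence was arbitrary. The portmanteau theorem now gives both bounds uniformly for large $P$, after changing the constants by a factor of two. ∎

## Appendix C: Adjusting the stabilities, proof of Lemma 3

We use the small-ball method of [21]. Goodness of $U$ says that the convex set
$$
\Big\{\sum_{i\in U}x_iX_i:\ x\in[-1,1]^U\Big\}+K\sqrt P\,[-1,1]^P
$$
contains the Euclidean ball of radius $cm$. Comparing support functions, we need
$$
\sum_{i\in U}|\lambda\cdot X_i|+K\sqrt P\,|\lambda|_1\ge cm\qquad\text{for all unit }\lambda. \tag{C1}
$$
We take $c\le1$, so only unit vectors with $|\lambda|_1\le m/(K\sqrt P)$ matter. If there are none, we are done. Otherwise, all suprema below are over these vectors.

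Since $X_i^\mu=\operatorname{sign}(F_i\cdot y^\mu\xi^\mu)$, we can apply (A2) and (A4) with patterns and features interchanged. They show that $\lambda\cdot X_i$ has second moment at least $1/3$ and bounded fourth moment. Let $\psi(x)=\min(|x|,1)$. The Paley–Zygmund inequality gives $\mathbb E\psi(\lambda\cdot X_i)\ge3c$ for some $c=c(\alpha_T)>0$.

Put
$$
Z=\sup_\lambda\sum_{i\in U}\big[\mathbb E\psi(\lambda\cdot X_i)-\psi(\lambda\cdot X_i)\big].
$$
Let $\sigma_i$ be independent random signs. Symmetrization, contraction and the inequality $|\lambda|_{4/3}^2\le|\lambda|_1|\lambda|$ give
$$
\mathbb EZ\le2\sup_\lambda|\lambda|_{4/3}\;\mathbb E\Big|\sum_{i\in U}\sigma_iX_i\Big|_4\le2\Big(\frac m{K\sqrt P}\Big)^{1/2}(3Pm^2)^{1/4}\le\frac{3m}{\sqrt K}.
$$
Take $K=9/c^2$. Changing one column changes $Z$ by at most one, so $\mathbb P(Z>2cm)\le e^{-2c^2m}$. When $Z\le2cm$, inequality (C1) holds. ∎

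## Appendix D: The effect of one pattern, proof of Lemma 4

Choose $\delta\in(0,1/2)$ with $h(\delta)\le\varepsilon/2$, and put $\eta_0=\delta/2$.

**Claim.** *There are $c_0\in(0,\varepsilon/4]$ and $c,C>0$ with the following property. If $2\le M\le e^{c_0N}$ and $w^1,\dots,w^M$ have pairwise distances greater than $\delta N$, then*
$$
\mathbb P(\text{no }w^j\text{ lies in }H')\le CM^{-c}.
$$

*Proof.* All sums run over $i\le N'$, and we write $s=\ln M$. We have $y\operatorname{sign}(a_i\cdot\xi)=\operatorname{sign}(a_i\cdot y\xi)$, and the density of $y\xi$ is at most twice the Gaussian density. We may therefore drop the label, at the cost of a factor of two.

Signs are invariant under positive scaling. We can thus represent them as $\operatorname{sign}(\rho g_i+g_i')$, where $g,g'$ are independent copies of $(a_i\cdot\xi)_i$ and $\rho\in(0,1)$ will be a small constant. Then
$$
\mathbb E[\operatorname{sign}(\rho g_i+g_i')\mid g]=\mu_1\rho\,\big(g_i-r(g_i)\big),\qquad r(x)=\int_0^x\big(1-e^{-\rho^2v^2/2}\big)\,dv .
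$$
The function $r$ is odd and satisfies $|r(x)|\le\min(|x|,\rho^2|x|^3)$.

The Gaussian variables $\sum_iw_i^jg_i$ have variances at most $LN$. Any two of the $w^j$ differ in at least $\delta N/2$ retained coordinates. By (A1), these variables therefore have mutual $L^2$ distances at least $c\sqrt N$. Sudakov's inequality and Gaussian concentration give
$$
\max_j\sum_iw_i^jg_i\ge2c_1\sqrt{sN}
$$
except with probability $CM^{-c}$. The constant $c_1>0$ does not depend on $\rho$.

For the remainder, use (A3) and $\cosh x\le1+x^2e^{|x|}$. For $0\le\lambda\le1$,
$$
\mathbb E\exp\Big(\lambda\sum_iw_i^jr(g_i)\Big)\le\big[\mathbb E\cosh(L\lambda r(g_1))\big]^{N/L}\le e^{C_1\rho^4\lambda^2N},
$$
where $C_1$ depends only on $L$. Fix $\rho$ with $(C_1+2)\rho^2\le c_1$, and set $c_0=\min(\rho^4,\varepsilon/4)$. The choice $\lambda=\rho^{-2}\sqrt{s/N}\le1$ gives, for each $j$,
$$
\mathbb P\Big(\sum_iw_i^jr(g_i)>c_1\sqrt{sN}\Big)\le M^{-2}.
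$$

Except with probability $CM^{-c}$, there is therefore an index $j$, determined by $g$, for which $\sum_iw_i^j\operatorname{sign}(\rho g_i+g_i')$ has conditional mean at least $\mu_1\rho c_1\sqrt{sN}$. Apply (A4) to $g'$. This sum is nonpositive with conditional probability at most $2e^{-cs}=2M^{-c}$. ∎

To deduce Lemma 4, we may assume $|S|>e^{\varepsilon N}$, since otherwise $\Phi$ cannot decrease. A Hamming ball of radius $\delta N$ has at most $e^{\varepsilon N/2}$ points. As long as half of $S$ is unused, we can greedily select from the unused points a group of $M\le e^{c_0N}$ points as in the claim. This produces at least $|S|/(2M)$ disjoint groups.

By the claim and Markov's inequality, at least half of the groups meet $H'$, except with probability $2CM^{-c}$. In that case $|S\cap H'|\ge|S|/(4M)$, so $\Phi$ decreases by at most $\ln4M$.

This proves the tail bound for $s\le c_0N$. The decrease never exceeds $N\ln2$, so reducing $c$ extends the bound to all $s$. ∎
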